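\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{\bf A short proof of non-universality and equivalence\\
for restricted trace ensembles with monomial potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Hermitian matrices with potential $V(M)=M^{2p}$, the fixed and bounded
trace ensembles are random rescalings of the canonical ensemble. From this fact
and the known leading order of the canonical correlators we obtain a short proof
of two results of Akemann, Cicuta, Molinari and Vernizzi: the formula for the
non-universal two-point resolvent, and the large-$n$ agreement of all $k$-point
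resolvents of the fixed and bounded trace ensembles. The order $n^{2-2k}$ of
these resolvents, which was assumed for general $p$ and $k$ in the original
derivation, is proved along the way.
\end{abstract}

\section{Introduction}

Restricted trace ensembles (RTEs) \cite{Mehta} fix or bound the trace of the
potential instead of weighting it exponentially. For Hermitian $n\times n$
matrices with flat measure $\D M$, an integer $p\ge1$ and $\tr\equiv\frac1n\Tr$,
they are given by
\begin{equation}
\mathcal P_\phi(M)\propto\phi\left(A^2-\tr M^{2p}\right),\qquad
\phi(y)=\begin{cases}\delta(y), & s=0,\\[2pt]
y^{s-1}\theta(y)/\Gamma(s), & s>0.\end{cases}
\label{RTE}
\end{equation}
The fixed trace ensemble has $s=0$ and the bounded trace ensemble has $s=1$.
Their canonical counterpart is
\begin{equation}
\mathcal P(M)\propto\exp\left[-gn^2\tr M^{2p}\right].
\label{can}
\end{equation}
Throughout, $p$, $g>0$ and the real number $s\ge0$ are fixed as $n\to\infty$, and
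\begin{equation}
A^2=\frac1{2pg}+O(n^{-2}).
\label{match}
\end{equation}
With this choice the ensembles share a limiting spectral density $\rho$
\cite{ACMV1}. We write $[-a,a]$ for its support and
$G(z)=\int\rho(x)\,dx/(z-x)$.

The ensembles can be told apart by their connected correlators. Let
$\kappa(Y_1,\dots,Y_k)$ be the joint cumulant, that is, the coefficient of
$t_1\cdots t_k$ in the formal series $\log\langle\exp\sum t_iY_i\rangle$. The
$k$-point resolvent is
\begin{equation}
G_\phi(z_1,\dots,z_k)\equiv
\kappa\left(\tr\frac1{z_1-M},\dots,\tr\frac1{z_k-M}\right),
\end{equation}
computed in the ensemble (\ref{RTE}). In the canonical ensemble, $n^2$ times
the two-point resolvent tends to the function \cite{AJM,Joh}
\begin{equation}
G_{\rm univ}(z,w)=\frac1{2(z-w)^2}
\left(\frac{zw-a^2}{\sqrt{z^2-a^2}\,\sqrt{w^2-a^2}}-1\right),
\label{univ}
\end{equation}
where $\sqrt{z^2-a^2}\sim z$ at infinity. It is called universal because the
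potential enters only through $a$.

Akemann, Cicuta, Molinari and Vernizzi \cite{ACMV2} asked whether this
universality survives the constraint, and whether the choice of $\phi$ matters.
They found that the answer to both questions is no. We prove their results in
the following form. Under the assumptions above,
\begin{equation}
\lim_{n\to\infty}n^2G_\phi(z,w)=G_{\rm univ}(z,w)
-\frac1{2p}\,\partial_z\big(zG(z)\big)\,\partial_w\big(wG(w)\big),
\label{main1}
\end{equation}
and for every $k\ge1$
\begin{equation}
\lim_{n\to\infty}n^{2k-2}G_\phi(z_1,\dots,z_k)\quad
\text{exists, is finite and does not depend on }s.
\label{main2}
\end{equation}
Both statements hold for each coefficient of the expansion in the $1/z_i$, which
is how (\ref{main1}) is derived in \cite{ACMV2}. They also hold at all fixed
non-real arguments.

In \cite{ACMV2}, eq.~(\ref{main1}) comes from a Fourier representation of
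$\phi$, analytic continuation, Hankel's integral and an expansion of the moments
to next-to-leading order. Eq.~(\ref{main2}) comes from a separate argument, a
differential identity in $A^2$ between generating functionals. That argument
needs the bound $G_\delta=O(n^{2-2k})$, which is argued diagrammatically for
$p=1$, checked for $k=2,3$, and otherwise assumed. Akemann and Vernizzi
\cite{AV} treated general polynomial potentials by loop equations, assuming a
$1/n^2$ expansion. Rigorous results on the fluctuations were obtained by Stein's
method for $p=1$ \cite{MM}, and for Schatten balls from the exact relation
between restricted and canonical moments \cite{DFGZ,DMP}.

Here both statements follow from one Taylor expansion, eq.~(\ref{taylor}) below,
in a random scale factor which turns the canonical matrix into the restricted
one. The variance of this factor gives the extra term in (\ref{main1}), and its
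dependence on $s$ is too weak to affect (\ref{main2}). As in \cite{ACMV2} we
take the canonical ensemble as known, but we need only its leading order.

The tools are not new. The rescaling goes back to Schechtman and Zinn \cite{SZ}
and to Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN}; see \cite{KT} for
matrices. That smooth functions preserve the orders of magnitude of cumulants is
a classical principle of statistics \cite{LS,JM}. Our contribution is to combine
the two, and we prove the versions that we use.

\section{Non-universality of the two-point resolvent}

We begin by constructing the RTEs from the canonical ensemble. From now on $M$
has the distribution (\ref{can}). Let $\xi\ge0$ be independent of $M$, with
density proportional to $\phi(\xi)e^{-gn^2\xi}$, so that $\xi=0$ when $s=0$. Put
\begin{equation}
U=\frac{\tr M^{2p}+\xi}{A^2},\qquad X=U^{-1/2p}M,\qquad u=U-1.
\label{UX}
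\end{equation}
In the joint distribution of $(M,\xi)$ we change variables from $\xi$ to $U$ and
then from $M$ to $X$. Since $\xi=U(A^2-\tr X^{2p})$,
$\phi(Uy)=U^{s-1}\phi(y)$ and $\D M=U^{n^2/2p}\,\D X$, the distribution becomes
proportional to
\begin{equation}
\phi\left(A^2-\tr X^{2p}\right)\D X\ \cdot\ U^{\alpha-1}e^{-\lambda U}dU,
\qquad \alpha=\frac{n^2}{2p}+s,\quad \lambda=gn^2A^2.
\label{factor}
\end{equation}
For $s=0$ this is just the passage to polar coordinates. Hence \emph{$X$ has the
distribution (\ref{RTE}), and $U$ is a Gamma variable independent of $X$.}

For random variables, $Y=O(n^{-j})$ will mean
$\langle|Y|^q\rangle^{1/q}=O(n^{-j})$ for every finite $q\ge1$. By H\"older's
inequality such bounds can be multiplied and inserted into cumulants. The $j$-th
cumulant of $U$ is $(j-1)!\,\alpha/\lambda^j$, and
$\langle U^{-q}\rangle=\lambda^q/[(\alpha-1)\cdots(\alpha-q)]$ for positive
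integers $q<\alpha$. Both $\alpha$ and $\lambda$ equal $n^2/2p+O(1)$. So every
cumulant of $nu$ is bounded, and hence so is every moment. Altogether
\begin{equation}
u=O(n^{-1}),\qquad U^{-1}=O(1),\qquad n^2\kappa(u,u)\longrightarrow2p.
\label{u}
\end{equation}

Next we state what we use about the canonical ensemble. Let $\R$ be the space of
rational functions without real poles. It contains the polynomials and the
functions $1/(z-x)$ for non-real $z$. Define the normalized cumulants
\[
K(Y_1,\dots,Y_k)\equiv n^{2k-2}\kappa(Y_1,\dots,Y_k).
\]
Our input is the existence of the planar limit:
\begin{equation}
K\big(\tr f^{(1)}(M),\dots,\tr f^{(k)}(M)\big)\quad
\text{converges for all } f^{(1)},\dots,f^{(k)}\in\R.
\label{planar}
\end{equation}
The limit is $\int f^{(1)}\rho\,dx$ for $k=1$ and is given by (\ref{univ}) for
$k=2$.\footnote{The precise reference is \cite[Props.~1.1 and 2.1]{BG}. The
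hypotheses there (an analytic, confining, off-critical one-cut potential with
control of large deviations) hold for the convex polynomial $gx^{2p}$
\cite[Prop.~3.1]{Joh}. Fix $b>a$. The first proposition says that, conditionally
on the spectrum lying in $[-b,b]$, $n^{2k-2}$ times the canonical $k$-point
resolvent converges uniformly on compact subsets of
$(\mathbb C\setminus[-b,b])^k$. Cauchy's formula gives (\ref{planar}) under this
condition. The second says that the condition fails with probability
$O(e^{-cn})$. Since $|\tr f(M)|\le C(1+nU)^m$ for constants $C,m$, the
Cauchy--Schwarz inequality shows that conditioning changes each mixed moment by
an exponentially small amount.}
In particular the real and imaginary parts of
$n(\tr f(M)-\langle\tr f(M)\rangle)$ have bounded cumulants, so that
\begin{equation}
\tr f(M)=\langle\tr f(M)\rangle+O(n^{-1})=O(1).
\label{conc}
\end{equation}

We now expand $\tr f(X)$ around $U=1$. For $f\in\R$ define $f_j\in\R$ by $f_0=f$
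and $(j+1)f_{j+1}=-jf_j-xf_j'/2p$. Then
$\partial_t^{\,j}f(t^{-1/2p}x)=j!\,t^{-j}f_j(t^{-1/2p}x)$, and Taylor's formula
gives, for every $L\ge1$,
\begin{equation}
\tr f(X)=\sum_{j=0}^{L-1}u^j\,\tr f_j(M)+O(n^{-L}).
\label{taylor}
\end{equation}
To check the remainder, choose $m$ with $|f_L(x)|\le C(1+x^{2m})$. For $t$
between $1$ and $U$ we have $t^{-1}\le1+U^{-1}$. The remainder is therefore at
most $C|u|^L(1+U^{-1})^{L+m}(1+\tr M^{2m})$ in modulus, which is $O(n^{-L})$ by
(\ref{u}) and (\ref{conc}).

The two-point resolvent needs only $L=2$. As $f_1=-xf'/2p$,
eqs.~(\ref{conc}) and (\ref{taylor}) give
\begin{equation}
\tr f(X)+\frac{u}{2p}\,\langle\tr Mf'(M)\rangle=\tr f(M)+O(n^{-2}).
\label{split}
\end{equation}
Take the covariance of this equation with the same equation for $h\in\R$. On the
left the cross terms vanish, because $X$ and $u$ are independent. On the right
the error terms contribute $O(n^{-3})$ by (\ref{conc}). Using
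$n^2\kappa(u,u)\to2p$ we find
\begin{equation}
\lim K\big(\tr f(X),\tr h(X)\big)=\lim K\big(\tr f(M),\tr h(M)\big)
-\frac1{2p}\int xf'\rho\,dx\int xh'\rho\,dx.
\label{cov}
\end{equation}
For $f=1/(z-x)$ we have $xf'=-\partial_z\frac{z}{z-x}$, so
$\int xf'\rho\,dx=-\partial_z(zG(z))$. With $h=1/(w-x)$ this proves
(\ref{main1}), and taking powers of $x$ for $f$ and $h$ proves it coefficient by
coefficient. The correction is of the Lebowitz--Percus--Verlet type \cite{LPV}:
the constraint removes the fluctuations of one mode, here the overall scale.

Two coefficients suffice to show that no redefinition of the parameters restores
universality. The density is
$\rho(x)=\frac{2p}{\pi a^{2p}}\int_{|x|}^a t^{2p-1}(t^2-x^2)^{-1/2}dt$
\cite[Thm.~IV.5.1]{ST}, with second moment $pa^2/(2p+2)$. The coefficients of
$(zw)^{-2}$ and $(zw)^{-3}$ in (\ref{univ}) are $a^2/4$ and $a^4/8$. Hence
\begin{equation}
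\Var(\Tr X)\longrightarrow\frac{a^2}4,\qquad
\Var(\Tr X^2)\longrightarrow\frac{a^4}8\left(\frac{p-1}{p+1}\right)^2.
\end{equation}
The first limit determines $a$, and the second then determines $p$. Thus
different monomials give different functions (\ref{main1}), and none of these is
of the form (\ref{univ}).

\section{Equivalence of the $k$-point resolvents}

By eq.~(\ref{taylor}), the traces of $X$ are to any accuracy polynomials in $u$
and the $\tr f(M)$, $f\in\R$. We call $u$ and the $\tr f(M)$ the
\emph{elementary} variables. We call a numerical sequence \emph{stable} if it
equals $Q_n+O(n^{-2})$, where $Q_n$ converges and depends neither on $s$ nor on
the choice of $A$ in (\ref{match}). Sums and products of stable sequences are
stable. We show that \emph{$K(Y_1,\dots,Y_k)$ is stable whenever the $Y_i$ are
fixed polynomials in elementary variables.}

Suppose first that the $Y_i$ are themselves elementary. Insert
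\begin{equation}
u=\tr\left(2pg\,M^{2p}-1\right)+\left(A^{-2}-2pg\right)\tr M^{2p}+A^{-2}\xi
\end{equation}
and expand by multilinearity. By independence, a cumulant containing $\xi$
vanishes unless all its $k$ arguments are $\xi$, and then
\begin{equation}
K(\xi,\dots,\xi)=n^{2k-2}\,\frac{s\,(k-1)!}{(gn^2)^k}=O(n^{-2}).
\label{xi}
\end{equation}
This is the only place where $s$ enters. The other cumulants are canonical and
converge by (\ref{planar}), while $A^{-2}-2pg=O(n^{-2})$. So
$K(Y_1,\dots,Y_k)$ is stable.

Products are removed one at a time by the identity
\begin{equation}
K(YY',Z_I)=\frac1{n^2}\,K(Y,Y',Z_I)
+\sum_{J\subseteq I}K(Y,Z_J)\,K(Y',Z_{I\setminus J}),
\label{prod}
\end{equation}
where $Z_I=(Z_i)_{i\in I}$ is a possibly empty list of further arguments. To
prove it, write $\kappa(YY')=\kappa(Y,Y')+\kappa(Y)\kappa(Y')$ for the average
reweighted by the formal series $\exp\sum t_iZ_i$. Differentiate once in each
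$t_i$ and set $t=0$. Each derivative appends the argument $Z_i$ to a cumulant,
so Leibniz' rule and multiplication by $n^{2|I|}$ give (\ref{prod}).

If the arguments are products of elementary variables, every cumulant on the
right of (\ref{prod}) contains fewer multiplications than the one on the left.
Stability follows by induction on the number of multiplications, and extends to
polynomials by multilinearity.

Finally we take $L=2k$ in (\ref{taylor}). The Taylor polynomials are $O(1)$, so
the remainders change a $k$-th normalized cumulant by
$n^{2k-2}O(n^{-2k})=O(n^{-2})$. Therefore
\begin{equation}
K\big(\tr f^{(1)}(X),\dots,\tr f^{(k)}(X)\big)\quad
\text{is stable for all } f^{(1)},\dots,f^{(k)}\in\R.
\end{equation}
Choosing $f^{(i)}=1/(z_i-x)$, or powers of $x$, proves (\ref{main2}) in both
senses. It also gives the rate
\begin{equation}
G_\phi(z_1,\dots,z_k)-G_\delta(z_1,\dots,z_k)=O(n^{-2k}).
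\label{rate}
\end{equation}

It was remarked in \cite{ACMV2} that the equivalence does not extend to the next
order in $1/n^2$. This too can be read off from (\ref{UX}), which gives
$\tr X^{2p}=A^2-\xi/U$. The variable $gn^2\xi$ has $k$-th cumulant $s\,(k-1)!$
for every $n$, and $U^{-1}=1+O(n^{-1})$. So if both ensembles have the same $A$,
the coefficient of $(z_1\cdots z_k)^{-2p-1}$ in $n^{2k}(G_\phi-G_\delta)$ tends
to $s\,(k-1)!\,(-g)^{-k}$. For this coefficient the order in (\ref{rate}) is
attained for every $k\ge1$ and every $s>0$.

\section{Conclusions}

For $V(M)=M^{2p}$, a restricted trace matrix is a canonical matrix divided by a
power of a Gamma variable. The variance of that variable accounts for the
non-universal part of the two-point resolvent. The shape of the constraint enters
only through $\xi$, whose cumulants lie a factor $n^{-2}$ below the planar order.
Hence all ensembles (\ref{RTE}) with fixed $s\ge0$ have the same planar $k$-point
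resolvents.

The factorization (\ref{factor}) relies on the homogeneity of the potential. The
argument therefore does not cover the general polynomial potentials of
\cite{AV}, and it would be interesting to have an equally short proof for them.

\begin{thebibliography}{99}

\bibitem{Mehta} M.L. Mehta, \emph{Random Matrices}, 2nd ed., Academic Press,
1991.

\bibitem{ACMV1} G. Akemann, G.M. Cicuta, L. Molinari and G. Vernizzi,
\emph{Compact support probability distributions in random matrix theory},
Phys. Rev. E {\bf 59} (1999) 1489.

\bibitem{AJM} J. Ambj{\o}rn, J. Jurkiewicz and Yu.M. Makeenko,
\emph{Multiloop correlators for two-dimensional quantum gravity},
Phys. Lett. B {\bf 251} (1990) 517.

\bibitem{Joh} K. Johansson,
\emph{On fluctuations of eigenvalues of random Hermitian matrices},
Duke Math. J. {\bf 91} (1998) 151.

\bibitem{ACMV2} G. Akemann, G.M. Cicuta, L. Molinari and G. Vernizzi,
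\emph{Nonuniversality of compact support probability distributions in random
matrix theory}, Phys. Rev. E {\bf 60} (1999) 5287, cond-mat/9904446.

\bibitem{AV} G. Akemann and G. Vernizzi,
\emph{Macroscopic and microscopic (non-)universality of compact support random
matrix theory}, Nucl. Phys. B {\bf 583} (2000) 739, hep-th/0002148.

\bibitem{MM} E.S. Meckes and M.W. Meckes,
\emph{Fluctuations of the spectrum in rotationally invariant random matrix
ensembles}, arXiv:1912.11518.

\bibitem{DFGZ} B. Dadoun, M. Fradelizi, O. Gu\'edon and P.-A. Zitt,
\emph{Asymptotics of the inertia moments and the variance conjecture in Schatten
balls}, arXiv:2111.07803.

\bibitem{DMP} C. Dworaczek Guera, R. Memin and M. Pain,
\emph{CLT for $\beta$-ensembles with Freud weights, application to the KLS
conjecture in Schatten balls}, arXiv:2511.05386.

\bibitem{SZ} G. Schechtman and J. Zinn,
\emph{On the volume of the intersection of two $L_p^n$ balls},
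Proc. Amer. Math. Soc. {\bf 110} (1990) 217.

\bibitem{BGMN} F. Barthe, O. Gu\'edon, S. Mendelson and A. Naor,
\emph{A probabilistic approach to the geometry of the $\ell_p^n$-ball},
Ann. Probab. {\bf 33} (2005) 480.

\bibitem{KT} T. Kaufmann and C. Th\"ale,
\emph{Weighted $p$-radial distributions on Euclidean and matrix $p$-balls with
applications to large deviations}, arXiv:2109.01370.

\bibitem{LS} V.P. Leonov and A.N. Shiryaev,
\emph{On a method of calculation of semi-invariants},
Theory Probab. Appl. {\bf 4} (1959) 319.

\bibitem{JM} G.S. James and A.J. Mayne,
\emph{Cumulants of functions of random variables},
Sankhy\=a A {\bf 24} (1962) 47.

\bibitem{BG} G. Borot and A. Guionnet,
\emph{Asymptotic expansion of $\beta$ matrix models in the one-cut regime},
Commun. Math. Phys. {\bf 317} (2013) 447; numbering as in arXiv:1107.1167.

\bibitem{ST} E.B. Saff and V. Totik,
\emph{Logarithmic Potentials with External Fields}, Springer, 1997.

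\end{thebibliography}

\end{document}
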